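# A Note on Testing Monotonicity under Dependent Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that monotonicity on the Boolean cube can be tested efficiently when distance is measured under an unknown distribution with dependent coordinates, given samples from it. The distribution must have order-convex support, and its matrix of *positive* conditional correlations must have norm at most $1-\lambda$. Then the edge tester works with $O(n/(\lambda\epsilon))$ queries, even for real-valued functions. Every log-submodular distribution qualifies with $\lambda=1$. For Boolean functions and Ising models of bounded width that meet the condition, an adaptive tester uses $O(\sqrt n\log^9 n/(\lambda\epsilon^2))$ queries.

## 1 Introduction

A function $f$ on $\{0,1\}^n$ is *monotone* if $f(x)\le f(y)$ whenever $x\le y$ coordinatewise. An edge of the cube is *violated* if $f$ is larger at its lower end. The simplest way to test monotonicity is to inspect random edges. Goldreich, Goldwasser and Ron [13] proved that a variant of this *edge tester* needs only $O(n^3/\epsilon)$ queries, assuming a conjecture that was soon settled in joint work with Lehman.

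For the uniform distribution the problem is by now well understood. The edge tester needs $O(n/\epsilon)$ queries for Boolean functions [12], and also for real-valued ones [6]. Khot, Minzer and Safra [16] lowered the Boolean bound to $\tilde O(\sqrt n/\epsilon^2)$, and the exponent $1/2$ is optimal even for adaptive testers [8].

These results have been extended to product distributions [1, 2, 4, 5]. For arbitrary distributions, exponentially many queries are required [14]. To our knowledge, no polynomial bound was known for natural classes in between, such as Ising models or determinantal measures.

We show that negative dependence, however strong, does not harm the edge tester, and that positive dependence is harmless up to a spectral threshold. Call a distribution $\mu$ *$\lambda$-admissible* if its support is order-convex and the matrix of its largest positive conditional correlations has norm at most $1-\lambda$ (see Definition 2). Our testers have one-sided error, and they access $\mu$ only through samples.

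- **Theorem 1.** Under every $\lambda$-admissible distribution, the edge tester tests real-valued functions with $O(n/(\lambda\epsilon))$ non-adaptive queries.
- **Theorem 2.** Under every $\lambda$-admissible distribution, Boolean functions can be tested with $O(M\log^9 n/(\lambda\epsilon^2))$ adaptive queries. Here $M\ge\sqrt n$ is a given upper bound on an influence parameter of $\mu$. For Ising models of bounded width one may take $M=O(\sqrt n)$.

Theorem 1 covers, with $\lambda=1$, all log-submodular distributions. These include product distributions, determinantal measures, and antiferromagnetic Ising models at every temperature. For this class, with $\mu$ unknown and $2^{-n/10}\le\epsilon\le1/4$, we show that $\Omega(n/\epsilon)$ samples and queries are necessary. The theorem also covers the Curie–Weiss model at every inverse temperature $\beta<1$, whereas for $\beta>1$ the edge tester fails.

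Theorem 2 extends the $\tilde O(\sqrt n/\epsilon^2)$ bound to admissible Ising models of bounded width. Unlike the tester of [16], ours is adaptive. For the uniform distribution itself we do not improve the known bounds; the gain is in the class of distributions.

Several ideas come from earlier work. The closest is the $L^2$ directed Poincaré inequality of Fei and Ferreira Pinto [10], which builds on [11]. It is the uniform case of our Lemma 2, and we use their directed energy. Deriving a spectral gap from pairwise angles is a known method in the linear setting (see [15]). The passage from Boolean to real values is a variant of the decomposition of Black, Kalemaj and Raskhodnikova [3].

Theorem 2 uses the observation of [16] that a function has either small influence or many violated edges. Exploiting small influence adaptively is due to Chakrabarty and Seshadhri [7]. Shrinking the scale while checking influential coordinates appears in the tester for halfspaces of [9]. Our proofs of the two theorems do not rely on the results of these papers.

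## 2 Preliminaries

Let $n\ge2$, and let $\mu$ be a distribution on $\{0,1\}^n$ with support $S$. Inner products and norms of functions are taken in $L^2(\mu)$. The Euclidean norm of a vector is written $|\cdot|$.

For $f:\{0,1\}^n\to\mathbb R$, let $\mathrm{dist}_\mu(f)$ be the minimum of $\mu(f\ne g)$ over monotone $g$. If $f$ is Boolean, then rounding at $1/2$ shows that $g$ may be taken Boolean. A monotone function on $S$ extends to a monotone function on the cube: assign to $x$ the largest value taken in $S$ at or below $x$, and the overall minimum if there is no such point.

**Definition 1** *A tester for a class of distributions receives $n$ and $\epsilon\in(0,1)$, query access to $f$, and independent samples from an unknown member $\mu$ of the class. With probability at least $2/3$, it must accept if $f$ is monotone and reject if $\mathrm{dist}_\mu(f)>\epsilon$. It is* one-sided *if it never rejects a monotone function.*

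Write $x^{i\to b}$ for $x$ with its $i$th bit set to $b$, and put
$$\partial_i g(x)=g(x^{i\to0})-g(x^{i\to1}),\qquad D_ig(x)=\max\{\partial_ig(x),0\}.$$
Thus $g$ violates the $i$-edge at $x$ exactly when $D_ig(x)>0$. Let $Dg(x)=(D_1g(x),\dots,D_ng(x))$.

A set is *convex* if, whenever it contains $x\le y$, it contains every point between them. An *$ij$-face* is a set of four points obtained by fixing all coordinates except $i$ and $j$.

**Definition 2** *For $i\ne j$, consider the correlation coefficient of $x_i$ and $x_j$ under $\mu$ conditioned on an $ij$-face contained in $S$. Let $R_{ij}$ be the largest positive value that occurs, or $0$ if there is none, and let $R_{ii}=0$. For $0<\lambda\le1$, we say that $\mu$ is* $\lambda$-admissible *if $S$ is convex and the operator norm of $R$ is at most $1-\lambda$.*

Conditioning $\mu$ on a convex subset of $S$ can only decrease the entries of $R$. Since these entries are non-negative, such conditioning preserves $\lambda$-admissibility.

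## 3 The Reduction to Two Dimensions

For $x\in S$, let $p_i(x)$ be the probability under $\mu$ that the $i$th bit is $1$, given the other bits of $x$. Define
$$A_ig(x)=D_ig(x)\,\bigl(p_i(x)-x_i\bigr).$$
Subtracting $A_ig$ from $g$ replaces the two values on each violated $i$-edge by their $\mu$-average. If the $i$-edge at $x$ leaves $S$, then $p_i(x)=x_i$ and $A_ig(x)=0$. The *energy* of $g$ is
$$\mathcal E(g)=\sum_i\|A_ig\|^2=\sum_i\mathrm E_\mu\bigl[p_i(1-p_i)(D_ig)^2\bigr]\le\tfrac14\,\mathrm E_\mu|Dg|^2. \tag{1}$$

The first lemma says that repairs in two different directions can work against each other only through positive correlation.

**Lemma 1** *If $S$ is convex, then for every $g$ and all $i\ne j$,*
$$\langle A_ig,A_jg\rangle\ge-R_{ij}\,\|A_ig\|\,\|A_jg\|.$$

**Proof:** It suffices to prove the inequality for $\mu$ conditioned on a single $ij$-face, since averaging over faces and Cauchy–Schwarz then give the lemma. Denote the points of the face by $(a,b)=(x_i,x_j)$ and their conditional probabilities by $\mu_{ab}$.

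**Case 1:** *The face is not contained in $S$.* The product $A_ig\cdot A_jg$ can be non-zero only at a point of $S$ whose two neighbors in the face are also in $S$. This point is not $01$ or $10$, because convexity would then put the whole face in $S$. At $00$ both factors are non-negative, and at $11$ both are non-positive. So the inner product is non-negative.

**Case 2:** *The face is contained in $S$.* Let $r$ be the correlation coefficient of $a$ and $b$, and define
$$u=\mathrm E[a\mid b]-a,\qquad v=\mathrm E[b\mid a]-b,\qquad z=(-1)^{a+b}/\mu_{ab}.$$
The functions $u$ and $v$ are affine in $(a,b)$, and $z$ is orthogonal to all affine functions. If $\bar a,\bar b$ are the standardized versions of $a,b$, then $u$ and $v$ are positive multiples of $r\bar b-\bar a$ and $r\bar a-\bar b$. These two functions have squared norm $1-r^2$ and inner product $-r(1-r^2)$. Hence
$$\langle u,v\rangle=-r\,\|u\|\,\|v\|.$$

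Write $\alpha_b$ and $\beta_a$ for the values of $D_ig$ and $D_jg$, so that $A_ig=\alpha_bu$ and $A_jg=\beta_av$. The functions with conditional mean zero given $b$ form a two-dimensional space. It contains $A_ig$, and $u,z$ is an orthogonal basis of it. The symmetric statement holds for $A_jg$. Thus
$$A_ig=su+tz,\qquad A_jg=s'v+t'z.$$

We have $s\ge0$ because $\langle A_ig,u\rangle=\mathrm E[\alpha_bu^2]\ge0$, and likewise $s'\ge0$. Moreover,
$$t\|z\|^2=\langle A_ig,z\rangle=\alpha_0-\alpha_1,\qquad t'\|z\|^2=\beta_0-\beta_1.$$
Before taking positive parts, both differences equal $g(00)-g(01)-g(10)+g(11)$. Taking positive parts preserves order, so $tt'\ge0$. Therefore
$$\langle A_ig,A_jg\rangle\ge ss'\langle u,v\rangle=-r\,\|su\|\,\|s'v\|\ge-R_{ij}\,\|A_ig\|\,\|A_jg\|.\qquad\blacksquare$$

**Lemma 2** *If $\mu$ is $\lambda$-admissible, then every real-valued $g$ satisfies*
$$\inf_{g^*\ \mathrm{monotone}}\|g-g^*\|^2\le\mathcal E(g)/\lambda.$$

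**Proof:** By Lemma 1, every $h:S\to\mathbb R$ satisfies
$$\Bigl\|\sum_iA_ih\Bigr\|^2\ge\sum_i\|A_ih\|^2-\sum_{i\ne j}R_{ij}\|A_ih\|\|A_jh\|\ge\lambda\,\mathcal E(h).$$
Differentiating edge by edge shows that $\mathcal E$ is continuously differentiable on $L^2(\mu)$, with gradient $2\sum_iA_ih$ at $h$. So wherever $\mathcal E>0$, the gradient of $\sqrt{\mathcal E}$ has norm at least $\sqrt\lambda$.

Fix $0<c<\sqrt\lambda$, and let $g^*$ minimize $\sqrt{\mathcal E(h)}+c\|h-g\|$ over $h$. A minimizer exists because the expression is continuous and tends to infinity with $\|h\|$. If $\mathcal E(g^*)>0$, a short step against the gradient of $\sqrt{\mathcal E}$ would lower the expression. Hence $\mathcal E(g^*)=0$, which means that $g^*$ violates no edge inside $S$. Since $S$ is convex, $g^*$ is monotone on $S$.

Comparing with $h=g$ gives $c\|g^*-g\|\le\sqrt{\mathcal E(g)}$. Now let $c$ tend to $\sqrt\lambda$. ■

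If $f$ is Boolean and $g^*$ is monotone, then rounding $g^*$ at $1/2$ gives a monotone function that differs from $f$ only where $|f-g^*|\ge1/2$. Thus
$$\mathrm{dist}_\mu(f)\le4\inf_{g^*\ \mathrm{monotone}}\|f-g^*\|^2\qquad\text{for Boolean }f. \tag{2}$$
Let $\mathrm{viol}_\mu(f)$ be the expected number of violated edges that join a point $x\sim\mu$ to another point of $S$.

**Lemma 3** *If $\mu$ is $\lambda$-admissible, then every $f:\{0,1\}^n\to\mathbb R$ satisfies $\mathrm{dist}_\mu(f)\le2\,\mathrm{viol}_\mu(f)/\lambda$.*

**Proof:** For Boolean $f$ we have $\mathcal E(f)\le\mathrm{viol}_\mu(f)/4$. So Lemma 2 and (2) give
$$\mathrm{dist}_\mu(f)\le\mathrm{viol}_\mu(f)/\lambda\qquad\text{for Boolean }f. \tag{3}$$

For general $f$, let $g$ be a monotone function on $S$ that minimizes $\mathrm E_\mu|f-g|$. Its level sets $B_v=\{x\in S:g(x)=v\}$ are convex and partition $S$. Fix a non-empty $B_v$, and let $\mu_v$ be $\mu$ conditioned on it.

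**Claim:** *The indicator of $\{f>v\}$ is at distance exactly $\mu_v(f>v)$ from monotone under $\mu_v$. The indicator of $\{f\ge v\}$ is at distance exactly $\mu_v(f<v)$.*

**Proof of Claim:** The first statement says that the constant $0$ is a closest monotone function. If it is not, then some $U\subseteq B_v$ that is upward closed in $B_v$ satisfies
$$\mu(U\cap\{f>v\})>\mu(U\cap\{f\le v\}).$$
Raising $g$ on $U$ by a sufficiently small amount keeps $g$ monotone and decreases $\mathrm E_\mu|f-g|$, a contradiction. The second statement follows in the same way, by lowering $g$ on a downward closed subset. □

Each $\mu_v$ is $\lambda$-admissible, and an edge violated by either indicator is violated by $f$. Applying (3) to both indicators gives $\mu_v(f\ne v)\le2\,\mathrm{viol}_{\mu_v}(f)/\lambda$. Multiplying by $\mu(B_v)$ and summing over $v$ gives $\mu(f\ne g)\le2\,\mathrm{viol}_\mu(f)/\lambda$. ■

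**Algorithm 1:** Perform the following steps $\lceil4n/(\lambda\epsilon)\rceil$ times, and accept if none of them rejects.

1. Draw $x\sim\mu$ and a uniform $i\in\{1,\dots,n\}$.
2. Query both ends of the $i$-edge at $x$, and reject if it is violated.

**Theorem 1** *Algorithm 1 is a non-adaptive one-sided tester for monotonicity of functions $f:\{0,1\}^n\to\mathbb R$ under all $\lambda$-admissible distributions. It uses $O(n/(\lambda\epsilon))$ samples and queries.*

**Proof:** A monotone function has no violated edge. If $\mathrm{dist}_\mu(f)>\epsilon$, then by Lemma 3 each iteration rejects with probability at least $\mathrm{viol}_\mu(f)/n\ge\lambda\epsilon/(2n)$. So the algorithm accepts with probability at most $e^{-2}<1/3$. ■

## 4 The Adaptive Tester

In this section $f$ is Boolean. Define
$$M(\mu)=\max_{g:\{0,1\}^n\to[0,1]}\ \sum_i\mathrm E_\mu\bigl[g(x^{i\to1})-g(x^{i\to0})\bigr].$$
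This parameter is at most $n$, and it bounds the total influence under $\mu$ of every monotone Boolean function. The tester is given $\lambda$ and a number $M\ge\max\{M(\mu),\sqrt n\}$.

The plan is to apply Lemma 2 to a smoothed version of $f$, and then to trace the energy of the smoothed function back to a violated edge of $f$. The smoothing uses unbiased noise, which the tester can simulate without knowing $\mu$.

Let $(X_t)_{t\ge0}$ be the process that flips each coordinate independently at rate $1$, and let $P_tg(x)=\mathrm E[g(X_t)\mid X_0=x]$. We write $y\sim P_t(x)$ for a sample of $X_t$ started at $x$. Equivalently, $y$ is obtained by re-randomizing each coordinate of $x$ with probability $\delta=1-e^{-2t}$. Note that $\delta\ge t$ when $t\le1/2$.

We need two standard facts. For $g:\{0,1\}^n\to[0,1]$, every $x$, and $0<t\le1/2$,
$$\partial_iP_tg=e^{-2t}P_t\partial_ig,\qquad\sum_i\bigl(\partial_iP_tg(x)\bigr)^2\le\frac1{2t}. \tag{4}$$
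The first is immediate from the re-randomization. For the second, let $y\sim P_t(x)$ and $\sigma^2=\frac\delta2(1-\frac\delta2)$. Then $\mathrm{Cov}(g(y),y_i)=-\sigma^2P_t\partial_ig(x)$, so Bessel's inequality gives $\sum_i(P_t\partial_ig(x))^2\le1/(4\sigma^2)$. Multiplying by $(1-\delta)^2$ yields at most $1/(2\delta)$.

Fix the parameters
$$\ell=\lceil\log_2n\rceil+10,\qquad\theta=\frac1{32\ell},\qquad\kappa=\frac{\theta^3}{16},\qquad t_k=\frac{4^{-k}\epsilon}{128M}\quad(0\le k\le\ell).$$
Let $g_k=P_{t_k}f$ and
$$\nu_k(x)=|g_k(x)-f(x)|=\Pr_{y\sim P_{t_k}(x)}[f(y)\ne f(x)].$$
Call $x$ *$k$-active* if $\nu_k(x)>\theta$. No point is $\ell$-active, since $\nu_\ell(x)\le nt_\ell<\theta$. Call a coordinate $i$ *$k$-heavy at $x$* if $\partial_ig_k(x)\ge\theta$, and let $m_k(x)$ be the number of such coordinates.

The first procedure handles heavy coordinates.

**Procedure Probe$(x,k)$:**

1. Form a set $T$ by including each coordinate independently with probability $1-e^{-2t_k}$. If $T$ is empty, return. Otherwise let $C$ be the subcube of points that agree with $x$ outside $T$.
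2. Query $512\ell/\theta^2$ uniform points $y\in C$. Choose $j\in T$ that maximizes the empirical mean of $2f(y)(1-2y_j)$.
3. Query $8/\theta$ uniform $j$-edges of $C$, and reject if one of them is violated.

**Lemma 4** *Probe$(x,k)$ makes $O(\ell^3)$ queries and rejects with probability at least $\kappa\,t_k\,m_k(x)$.*

**Proof:** For $i\in T$, let $\Delta_i$ be the average of $\partial_if$ over $C$. It equals the average of $2f(y)(1-2y_i)$, so $\sum_{i\in T}\Delta_i^2\le1$ by Bessel's inequality. Let $Z$ be the number of $i\in T$ with $\Delta_i\ge\theta/2$. Then $Z\le4/\theta^2$.

If $i$ is $k$-heavy at $x$, then (4) gives $\mathrm E[\Delta_i\mid i\in T]=P_{t_k}\partial_if(x)\ge\theta$. Since $\Delta_i\le1$, it follows that $\Pr[\Delta_i\ge\theta/2\mid i\in T]\ge\theta/2$. Hence $\mathrm EZ\ge t_km_k(x)\theta/2$, and
$$\Pr[Z\ge1]\ge t_km_k(x)\,\theta^3/8.$$

Suppose $Z\ge1$. By Hoeffding's inequality and a union bound, with probability at least $3/4$ all the empirical means are within $\theta/8$ of their expectations. In that case $\Delta_j\ge\theta/4$, so at least a $\theta/4$ fraction of the $j$-edges of $C$ are violated. Step 3 then finds one with probability at least $1-e^{-2}>2/3$. Altogether, given $Z\ge1$, the procedure rejects with probability at least $1/2$. ■

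The second procedure descends through the scales, and it branches only where $f$ appears to be changing.

**Procedure Search$(x,k)$:**

1. Run Probe$(x,k)$. If $k=\ell$, return.
2. Query $x$ and $32\ell^2$ independent points from $P_{t_k}(x)$. If all the values are equal, return.
3. Draw four independent points $y\sim P_{t_k-t_{k+1}}(x)$, and run Search$(y,k+1)$ on each.

To analyze Search we smooth $f$ in stages, rounding off extreme values after each stage. The rounding removes the contribution of the regions where Step 2 is likely to stop. Let $L=1/(1-8\theta)$, and let $\varphi:[0,1]\to[0,1]$ equal $0$ on $[0,4\theta]$, equal $1$ on $[1-4\theta,1]$, and be linear with slope $L$ in between. Define
$$u_\ell=g_\ell,\qquad h_k=\varphi\circ u_k\quad(k\le\ell),\qquad u_k=P_{t_k-t_{k+1}}h_{k+1}\quad(k<\ell).$$
We have $\varphi(s)\le Ls$ and $1-\varphi(s)\le L(1-s)$, and also $L^{\ell+1}\le2$. So downward induction on $k$ gives
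$$u_k,\ h_k\le2g_k\qquad\text{and}\qquad1-u_k,\ 1-h_k\le2(1-g_k). \tag{5}$$
In particular, $|h_0-f|\le2\nu_0$ pointwise.

**Lemma 5** *For every $x$, Search$(x,0)$ rejects with probability at least $\frac\kappa4\,t_0\,|Dh_0(x)|^2$.*

**Proof:** Let $e_k(x)=t_k|Dh_k(x)|^2$. Since $t_k-t_{k+1}=3t_k/4$, the bound (4) gives $e_k\le2L^2/3\le1$.

**Claim 1:** *If $x$ is not $k$-active, then $e_k(x)\le t_km_k(x)$. If it is $k$-active, then*
$$e_k(x)\le t_km_k(x)+4L^2\,P_{t_k-t_{k+1}}e_{k+1}(x).$$

**Proof of Claim 1:** The heavy coordinates contribute at most $t_km_k(x)$ to $e_k(x)$.

Suppose that $i$ is not heavy and that $D_ih_k(x)>0$. Then $u_k(x^{i\to0})>4\theta$ and $u_k(x^{i\to1})<1-4\theta$. By (5),
$$g_k(x^{i\to0})>2\theta\qquad\text{and}\qquad g_k(x^{i\to1})<1-2\theta.$$
As $\partial_ig_k(x)<\theta$, both of these values lie strictly between $\theta$ and $1-\theta$. One of them is $g_k(x)$, so $x$ is $k$-active. This proves the first statement.

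If $x$ is $k$-active, then $k<\ell$. By (4),
$$D_ih_k\le L\,D_iu_k\le L\,P_{t_k-t_{k+1}}D_ih_{k+1}.$$
Square this, apply Jensen's inequality, and sum over the coordinates that are not heavy. Since $t_k=4t_{k+1}$, the second statement follows. □

**Claim 2:** *Search$(x,k)$ rejects with probability at least $\kappa_ke_k(x)$, where $\kappa_k=\kappa(1-1/\ell)^{\ell-k}$.*

**Proof of Claim 2:** We use downward induction on $k$. If $x$ is not $k$-active, which is always so for $k=\ell$, the claim follows from Lemma 4 and Claim 1.

Now let $x$ be $k$-active, and put $w=4\kappa_{k+1}P_{t_k-t_{k+1}}e_{k+1}(x)$. Note that $w\le4\kappa$. Step 2 lets the procedure continue with probability at least $1-(1-\theta)^{32\ell^2}\ge1-e^{-\ell}$. By induction, the four recursive calls reject independently, each with probability at least $w/4$. So at least one of them rejects with probability at least $1-e^{-w}\ge(1-2\kappa)w$.

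Thus Steps 2 and 3 reject with probability at least $w'=(1-e^{-\ell})(1-2\kappa)w$, where $w'\le4\kappa$. Independently, Probe rejects with probability at least $v=\kappa t_km_k(x)$. The total rejection probability is therefore at least
$$v+w'-vw'\ge(1-4\kappa)v+w'.$$

Each of $e^{-\ell}$ and $2\kappa$ is at most $1/(4\ell)$, and $L^{-2}\ge1-1/(2\ell)$. Hence $1-4\kappa\ge1-1/\ell$ and $w'\ge(1-1/\ell)L^2w$. So the rejection probability is at least $(1-1/\ell)(v+L^2w)$. By Claim 1, this is at least $\kappa_ke_k(x)$. □

The lemma follows because $(1-1/\ell)^\ell\ge1/4$. ■

It remains to bound the size of the recursion and the distance from $h_0$ to $f$. Start the process at $X_0\sim\mu$. Let $V_k$ be the expected number of edges at $X_t$ that $f$ violates, where $t$ is uniform in $[t_0-t_k,\,t_0]$.

**Lemma 6** *If $V_k\le M$, then $\Pr[f(X_{t_0-t_k})\ne f(X_{t_0})]\le4Mt_k$.*

**Proof:** The value $f(X_t)$ changes at rate $s(X_t)$, where
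$$s=\sum_i|\partial_if|=2\sum_iD_if-\sum_i\partial_if.$$
For $t\le t_0$, the identity in (4) and the definition of $M(\mu)$ give
$$-\sum_i\mathrm E\,\partial_if(X_t)=-e^{2t}\sum_i\mathrm E_\mu\,\partial_iP_tf\le2M.$$
So the expected number of changes during $[t_0-t_k,\,t_0]$ is at most $t_k(2V_k+2M)\le4Mt_k$. ■

**Algorithm 2:** Let $N=\lceil6144M/(\kappa\lambda\epsilon^2)\rceil$.

1. For each $k=0,\dots,\ell$, do the following $\lceil2\sqrt n\rceil$ times. Draw $x\sim\mu$, a uniform $t\in[t_0-t_k,\,t_0]$, and $y\sim P_t(x)$. Reject if a uniformly chosen edge at $y$ is violated.
2. Draw $N$ points $x\sim\mu$ and run Search$(x,0)$ on each. Stop once $50\ell^3N$ calls to Search have been made in total.
3. Accept if no rejection has occurred.

**Theorem 2** *Let $M\ge\sqrt n$. Algorithm 2 is an adaptive one-sided tester for monotonicity of Boolean functions under all $\lambda$-admissible distributions $\mu$ with $M(\mu)\le M$. It uses $O(M\log^9n/(\lambda\epsilon^2))$ queries and $O(M\log^3n/(\lambda\epsilon^2))$ samples.*

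**Proof:** The algorithm rejects only on seeing a violated edge. The complexity bounds hold because $N=O(M\ell^3/(\lambda\epsilon^2))$ and each call to Search makes $O(\ell^3)$ queries of its own.

Suppose that $\mathrm{dist}_\mu(f)>\epsilon$. If $V_k>M$ for some $k$, then each trial of Step 1 for that $k$ rejects with probability at least $M/n\ge1/\sqrt n$. So Step 1 rejects with probability at least $1-e^{-2}>2/3$. From now on, assume that $V_k\le M$ for all $k$, and consider Step 2 without its cutoff.

By Lemma 6 with $k=0$,
$$\|h_0-f\|^2\le\mathrm E_\mu|h_0-f|\le2\,\mathrm E_\mu\nu_0\le8Mt_0=\epsilon/16.$$
By (2), $f$ is at $L^2(\mu)$-distance at least $\sqrt\epsilon/2$ from every monotone function. Hence $h_0$ is at distance at least $\sqrt\epsilon/4$ from every monotone function. Lemma 2 and (1) now give
$$\mathrm E_\mu|Dh_0|^2\ge\lambda\epsilon/4.$$
By Lemma 5, each of the $N$ searches rejects with probability at least $\kappa t_0\lambda\epsilon/16=\kappa\lambda\epsilon^2/(2048M)$. So some search rejects with probability at least $1-e^{-3}$.

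To count calls, generate in advance the points of the full $4$-ary recursion tree of one search. A point at depth $k$ is distributed as $X_{t_0-t_k}$. By Lemma 6 and a union bound, Step 2 of Search would continue at that point with probability at most $32\ell^2\cdot4Mt_k$. A call at depth $k+1$ is made only if this happens at its parent. So the expected number of calls at depth $k+1$ is at most
$$4^{k+1}\cdot128\,\ell^2Mt_k=4\ell^2\epsilon.$$
One search therefore makes at most $1+4\ell^3\le5\ell^3$ calls in expectation. By Markov's inequality, the cutoff is reached with probability at most $1/10$. Thus the algorithm rejects with probability at least $1-e^{-3}-1/10>2/3$. ■

## 5 Observations Concerning Theorems 1 and 2

We first verify the hypotheses for the classes named in the introduction. A distribution is *log-submodular* if $\mu(x)\mu(y)\ge\mu(x\vee y)\mu(x\wedge y)$ for all $x,y$. One example is a determinantal measure, in which $\mu(x)$ is proportional to the principal minor indexed by $x$ of a positive semidefinite matrix. For these the condition is Koteljanskii's inequality [17].

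An *Ising model* is given by
$$\mu(x)\propto\exp\Bigl(\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_i\xi_i\sigma_i\Bigr),\qquad\sigma_i=2x_i-1,$$
where $J$ is symmetric with zero diagonal. Its *width* is $W=\max_i\bigl(|\xi_i|+\sum_j|J_{ij}|\bigr)$.

**Proposition 1**

1. *Every log-submodular distribution is $1$-admissible.*
2. *An Ising model is $\lambda$-admissible if the matrix with entries $\tanh\max\{J_{ij},0\}$ has norm at most $1-\lambda$.*
3. *An Ising model of width $W$ has $M(\mu)\le e^W\sqrt{(1+W)n}$.*

**Proof:** On a face contained in $S$, the correlation coefficient is
$$r=\frac{\mu_{00}\mu_{11}-\mu_{01}\mu_{10}}{\sqrt{(\mu_{00}+\mu_{01})(\mu_{11}+\mu_{10})(\mu_{00}+\mu_{10})(\mu_{11}+\mu_{01})}}.$$

For Item 1, the numerator is non-positive, so $R=0$. Next, let $x\le z\le y$ with $x,y\in S$. There is a $z'$ with $z\wedge z'=x$ and $z\vee z'=y$. Then $\mu(z)\mu(z')\ge\mu(x)\mu(y)>0$, so $S$ is convex.

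For Item 2, let $a=\sqrt{\mu_{00}\mu_{11}}$ and $b=\sqrt{\mu_{01}\mu_{10}}$, so that $a/b=e^{2J_{ij}}$. If $J_{ij}\le0$ then $r\le0$. Otherwise, Cauchy–Schwarz shows that the denominator is at least $(a+b)^2$, and so $r\le(a-b)/(a+b)=\tanh J_{ij}$.

For Item 3, let $F_i=\xi_i+\sum_jJ_{ij}\sigma_j$ and $\psi_i=\sigma_i(1+e^{-2\sigma_iF_i})$. Then $\psi_i$ is $\sigma_i$ divided by the conditional probability of $x_i$ given the other bits. It follows that $\mathrm E_\mu[\psi_ig]=-\mathrm E_\mu\,\partial_ig$ for every $g$.

So $\Psi=\sum_i\psi_i$ has mean zero, and $M(\mu)=\frac12\mathrm E_\mu|\Psi|$. Since $|F_j|\le W$, we have $|\partial_j\psi_j|\le4e^{2W}$, and $|\partial_i\psi_j|\le4e^{2W}|J_{ij}|$ for $i\ne j$. Therefore
$$\mathrm E_\mu\Psi^2=-\sum_{i,j}\mathrm E_\mu\,\partial_i\psi_j\le4e^{2W}(1+W)n,$$
and the bound follows from Cauchy–Schwarz. ■

Thus, under an Ising model of bounded width that satisfies Item 2, Boolean monotonicity can be tested with $O(\sqrt n\log^9n/(\lambda\epsilon^2))$ queries. If all $J_{ij}\le0$, then Item 2 holds with $\lambda=1$, whatever the graph and the temperature.

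The exponent of $n$ cannot be lowered, because the class contains the uniform distribution. Indeed, it is shown in [8] that for every $c>0$ there is a constant $\epsilon>0$ for which every tester under the uniform distribution makes $\Omega(n^{1/2-c})$ queries.

We next show that Theorem 1 is optimal for log-submodular distributions, so that Theorem 2 needs some hypothesis beyond admissibility to go below $n$ queries. As in [14], the idea is to hide the violating pairs.

**Proposition 2** *Let $n$ be sufficiently large and let $2^{-n/10}\le\epsilon\le1/4$. Every tester for Boolean monotonicity under the class of log-submodular distributions uses more than $n/(100\epsilon)$ samples and queries in total, even if it is adaptive and has two-sided error.*

**Proof:** Let $X$ and $Y$ be the levels of weight $\lfloor n/2\rfloor$ and $\lfloor n/2\rfloor+1$. Each has at least $2^n/(2n+2)$ points, and each point has at least $n/2$ neighbors in the other level.

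List $K=\lceil2^{n/3}\rceil$ independent pairs from $X\times Y$. In the YES case each pair is uniform. In the NO case each pair is, with probability $4\epsilon$, a uniform edge between $X$ and $Y$ instead, and we then call it *linked*.

Let $\mu$ select one of the $2K$ listed points uniformly. Any distribution on two adjacent levels is log-submodular, since the meet and join of incomparable points are at least two levels apart. Let $f_0$ be the indicator of weight greater than $\lfloor n/2\rfloor$, and let $f$ be $f_0$ with its value flipped at the listed points.

With probability $1-o(1)$, no two listed points are within distance $2$ unless they form a linked pair. In the YES case $f$ is then monotone. In the NO case, with probability $1-o(1)$ there are also at least $3\epsilon K$ linked pairs. They are disjoint violated edges, so $\mathrm{dist}_\mu(f)\ge3\epsilon/2$.

Let $q=\lfloor n/(100\epsilon)\rfloor$. Fix the coins of the tester, give it $q$ samples in advance, and allow it $q$ queries. Since $q^2=o(K)$, the samples come from distinct pairs with probability $1-o(1)$. Given this, they have the same distribution in both cases, and they are pairwise at distance more than $2$ with probability $1-o(1)$.

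Fix such samples, and consider the run in which queries are answered by $f_0$ flipped at the samples only. This run determines a fixed set of at most $q$ queries. The real run differs from it only if one of these queries is a listed point that was not sampled.

A listed point that is neither sampled nor linked to a sample is uniform on its level. Such points are hit with total probability $O(Kqn/2^n)=o(1)$. Each query is adjacent to at most one sample, and is linked to it with probability at most $4\epsilon\cdot2/n$. Hence the acceptance probabilities in the two cases differ by at most $8\epsilon q/n+o(1)\le0.08+o(1)$. A tester must achieve a difference of $1/3-o(1)$. ■

The threshold $1$ on the norm of $R$ cannot be raised in Theorem 1. Consider the Curie–Weiss model, with $J_{ij}=\beta/n$, $\xi=0$ and $n$ odd. Here $R$ has norm at most $\beta$, so for $\beta<1$ the model is $(1-\beta)$-admissible.

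Now fix $\beta>1$, and let $f$ be the negation of majority. Draw $x$ from $\mu$ conditioned on weight below $n/2$, and choose $y\ge x$ uniformly among the points of complementary weight. Then $y$ is distributed as $\mu$ conditioned on weight above $n/2$. Every monotone function disagrees with $f$ at $x$ or at $y$, so $\mathrm{dist}_\mu(f)\ge1/2$.

However, all violated edges lie between the two middle levels. By Stirling's formula, the level with $\sum_i\sigma_i=\rho n$ has mass proportional to $\exp\bigl(n((\beta-1)\rho^2/2+O(\rho^4))+O(\log n)\bigr)$. So the middle levels have mass $e^{-\Omega(n)}$, and the edge tester needs exponentially many iterations.

We do not know whether the bound of Theorem 2 can be attained by a non-adaptive tester.
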